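# Exact Complexity Exponents for Two Classes of Smooth Programs with a Primal Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global solution of $C^r$ programs on a box in $m+n$ variables, when an oracle solves the problem that remains after $m$ given variables are fixed. For $r\ge2$ and at least $m+1$ inequality constraints, the worst-case number of evaluations and oracle calls needed for accuracy $\varepsilon$ is $\varepsilon^{-e+o(1)}$, with $e=\min\{m,(m+n)/r-n/r^2\}$. For box constraints alone, $r\ge3$ and $n\le m$, the exponent is $(m+n)/r-2n/r^2$. This second exponent is also exact for objectives that are convex in the $n$ remaining variables, with or without the oracle.

**Keywords:** decomposition, GOP algorithm, partial convexity, oracle complexity.

## 1. Introduction

Generalized Benders decomposition [5] and the GOP algorithm [4] exploit the fact that many nonconvex programs become tractable once some complicating variables $y$ are fixed. The remaining problem in $x$ is called the primal problem. Liu and Floudas [10, 11] brought general smooth programs into such a form and studied the convergence of the GOP algorithm for them. This raises a quantitative question: how much does a solver for the primal problem reduce the cost of smooth global optimization?

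Let $m,n\ge1$, $r\ge2$ and $k\ge0$ be integers. Put $X=[0,1]^n$ and $Y=[0,1]^m$, and consider

$$\min_{x,y} f(x,y)\tag{P}$$

subject to $g_i(x,y)\le0$, $x\in X$, $y\in Y$, with $1\le i\le k$.

We assume that (P) is feasible and that $f,g_i$ are $C^r$, with all partial derivatives of order $0,\dots,r$ bounded by 1 in absolute value. No constraint qualification is assumed. An *$\varepsilon$-solution* is a point at which $f\le f^*+\varepsilon$ and all $g_i\le\varepsilon$, where $f^*$ is the optimal value.

An algorithm may make two kinds of calls.

- An *evaluation* returns the values and derivatives of the data at a chosen point.
- A *primal call* takes $y\in Y$ and $t\in\mathbb R$, and returns some global minimizer over $x\in X$ of
$$F_t(x,y)=\max\{f(x,y)-t,\ g_1(x,y),\dots,g_k(x,y)\}.$$

For $k=0$ a primal call solves the primal problem. For $k>0$ it solves the level form of that problem, which is meaningful also for infeasible $y$.

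Let $\operatorname{comp}(\varepsilon)$ be the least number of calls with which a deterministic algorithm finds an $\varepsilon$-solution of every problem in a given class. The *exponent* of the class is the limit of $\log\operatorname{comp}(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Only calls are counted, and $m,n,r,k$ are fixed.

There are two classical bounds. Ignoring the primal calls gives the exponent $(m+n)/r$ of Nemirovski and Yudin [13]. Making primal calls on a grid in $Y$ gives $m$, or $m/2$ if $k=0$. One might hope for $m/r$, but partial minimization destroys smoothness, even for convex functions [9]. Our results are as follows.

THEOREM 1. *Let $k\ge m+1$. For all $m,n\ge1$ and $r\ge2$, the exponent of (P) is*

$$\min\Big\{m,\ \frac{m+n}{r}-\frac{n}{r^2}\Big\}.$$

*The upper bound holds for every $k$.*

THEOREM 2. *Let $k=0$, $r\ge3$ and $n\le m$.*

*(a) The exponent of (P) is*

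$$\frac{m+n}{r}-\frac{2n}{r^2}.$$

*It is the same for the subclass in which $f$ is convex in $x$, with or without primal calls.*

*(b) Consider the subclass with $\nabla^2_{xx}f\succeq\kappa I$, with or without primal calls. For every $\eta>0$ there are $c,C>0$ such that, for all sufficiently small $\kappa\ge0$ and $\varepsilon>0$,*

$$c\ \le\ \frac{\operatorname{comp}(\varepsilon)}{\varepsilon^{-m/r}\max\{\kappa,\varepsilon^{1-2/r}\}^{-n/r}}\ \le\ C\varepsilon^{-\eta}.$$

*The upper bounds hold also for $n>m$.*

In both theorems the lower bounds hold for randomized algorithms, and the upper bounds use no derivatives.

For example, take $C^3$ functions of two variables that are convex in one of them. The classical bounds are $\varepsilon^{-2/3}$ and $\varepsilon^{-1/2}$. A smooth value function would suggest $\varepsilon^{-1/3}$. The true cost is $\varepsilon^{-4/9+o(1)}$.

The main step is Theorem 3 in Section 3. It gives a search which either finds the global minimum or fails only because the near-optimal set has large volume. In the second case that set has a large projection on $Y$, and primal calls find it.

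The volume of near-optimal sets also governs the rates of Wang, Balakrishnan and Singh [15] for noisy optimization. They assume a regularity condition relating volumes to covering numbers, whereas we must handle very thin sets. Oracle complexity with integer complicating variables is studied in [1]. Our combination of local polynomial models with semialgebraic geometry follows Yomdin [17, 18]. The lower bounds use the hidden-bump argument of [13], and that of Theorem 1 adapts Whitney's construction [16].

We do not determine the exponent for $k=0$ and $n>m$, or for $1\le k\le m$. The constraints in the lower bound of Theorem 1 are not convex in $x$, so for constrained problems convex in $x$ that theorem gives only an upper bound. The constants are large, and no practical efficiency is claimed.

## 2. A Search for Narrow Minima

Throughout, $c$ and $C$ denote positive constants whose values may change. The *complexity* of a semialgebraic set is the sum of the degrees of the polynomials describing it. The complexity of a map is that of its graph.

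We use the following standard facts [2, 18]. All bounds in them depend only on dimension and complexity, and not on coefficients.

- Boolean operations, projections and differentiation preserve bounded complexity.
- A map of bounded complexity has a right inverse of bounded complexity on its image.
- A set of bounded complexity has boundedly many connected components. If it lies in a unit cube and has dimension at most $j$, its $j$-dimensional measure is bounded.

We also use the Yomdin–Gromov lemma [3, 6, 17]. It states that a subset of $[-1,1]^\ell$ of dimension $e$ and bounded complexity is the union of the images of boundedly many $C^2$ maps defined on $(0,1)^e$. These maps are semialgebraic of bounded complexity, and their first and second derivatives are uniformly bounded.

LEMMA 1. *Let $Z\subset[0,1]^d$ and $q:Z\to[-1,1]^{k+1}$ have complexity at most $D$, and let $K\ge3$ be an integer. Then $Z$ is the union of sets $Z^0,\dots,Z^d$ of complexity at most $C$ with the following properties.*

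*(a) $Z^p$ meets at most $CK^p$ of the $K^d$ closed grid cubes of side $1/K$.*

*(b) If $p\ge1$ and $z\in Z^p$, there is a $C^2$ map $\gamma$ from the unit ball of $\mathbb R^p$ into $Z$ such that $\gamma(0)=z$ and*

$$|\gamma(w)-\gamma(w')|\ge cK^{-2}|w-w'|.$$

*The first and second derivatives of $\gamma$ and $q\circ\gamma$ are bounded by $C$.*

*The constants depend only on $d,k,D$.*

*Proof.* Apply the Yomdin–Gromov lemma to the graph of $q$. It suffices to treat one of the resulting maps $(\psi,q\circ\psi)$, defined on $(0,1)^e$ with $e\le d$.

Cut each coordinate interval at $1/K$ and $1-1/K$, and consider one of the $3^e$ boxes so obtained. Let $I$ be the set of coordinates that range over the middle interval. Let $U_p$ be the set of points $u$ of the box at which the matrix $(\partial_i\psi(u))_{i\in I}$ has exactly $p$ singular values that are at least $1/K$. Define $Z^p$ as the union of the sets $\psi(U_p)$ over all maps and boxes.

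To prove (b), take $u\in U_p$. Let $V$ be a linear isometry from $\mathbb R^p$ onto the span of the corresponding $p$ right singular vectors, and put

$$\gamma(w)=\psi(u+c_0Vw/K).$$

Only coordinates in $I$ move, so $\gamma$ is defined if $c_0<1$. For a small constant $c_0$, the differential of $\psi$ at these points differs from $D\psi(u)$ by at most $1/(2K)$. This gives the required inequality. The derivative bounds are inherited from $(\psi,q\circ\psi)$.

To prove (a), put $E=\psi(U_p)$. Stretch the coordinates outside $I$ by the factor $K$. The box still fits in a unit cube. On $U_p$, all singular values of the new differential are at most $C$, and all but $p$ of them are at most $C/K$.

Let $\pi$ be a projection on $j$ coordinates. A right inverse of $\pi\circ\psi$ on $U_p$ gives a subset of $U_p$ that has bounded $j$-dimensional measure and is mapped onto $\pi E$. The area formula yields

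$$\operatorname{vol}_j(\pi E)\le CK^{p-j}\tag{1}$$

for $j>p$. For $j\le p$ this inequality is trivial.

Now shift the grid at random. If a closed grid cube meets $E$, take a face of least dimension that meets $E$. The relative interior of that face contains a whole component of the intersection of $E$ with the affine hull of the face. Each such hull contains boundedly many components, and each face belongs to at most $2^d$ cubes.

The expected number of these hulls that are fibres of $\pi$ and meet $E$ is $K^j\operatorname{vol}_j(\pi E)$. By (1), some shifted grid therefore has at most $CK^p$ cubes meeting $E$. Each of them meets at most $3^d$ cubes of the original grid. ∎

We now describe the search. It applies to

$$F=\max\{f_0,\dots,f_k\}\quad\text{on }[0,1]^d,$$

where the $f_i$ are $C^r$ with partial derivatives of order $1,\dots,r$ bounded by 1. Its parameters are a depth $J$, an integer $K\ge3$ and a budget $N\ge1$. Put $t_j=K^{-j}$ and $h_j=t_j^r$.

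On a cube $Q$ of side $t_j$, interpolate $f_i$ by a polynomial $P_i$ of degree less than $r$, using a fixed unisolvent set of points scaled to $Q$. By Taylor's theorem, in coordinates that make $Q$ the unit cube, the function

$$R_i=(f_i-P_i)/h_j$$

and its first two derivatives are bounded by a constant $C_0=C_0(d,r)$.

A *node* of level $j$ is a triple $(Q,S,W)$, where $Q$ is a grid cube of side $t_j$, $S\subset Q$ is semialgebraic, and $W$ is a weight. The steps are as follows.

(1) Start with the nodes $(Q,Q,K^d)$ for all grid cubes $Q$ of side $t_1$. At every level, process only the nodes with $W\le N$.

(2) To process a node of level $j$, compute $P=\max_iP_i$ and $\mu=\min_QP$. Evaluate $F$ at a minimizer of $P$ on $Q$.

(3) If $j<J$, put
$$Z=\{z\in S:P(z)\le\mu+2C_0h_j\},\qquad q_i=\max\{(P_i-\mu)/h_j,\,-2C_0\}.$$
Apply Lemma 1 to $Z$ and $q/(2C_0)$ in the scaled coordinates of $Q$. For each $p$ and each grid cube $Q'\subset Q$ of side $t_{j+1}$ that meets $Z^p$, create the node $(Q',Z^p\cap Q',WK^p)$.

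(4) Return the best point evaluated, or an arbitrary point if no node was processed.

For fixed $J$, all these sets have complexity bounded independently of $K$, $N$ and $F$. By Lemma 1(a), a given sequence of labels $p$ leads to at most $CW$ nodes, where $W$ is their common weight. There are boundedly many such sequences. Hence the search makes at most $CN$ evaluations.

## 3. Upper Bounds for (P)

Put

$$s=2\ \text{ if }k=0,\qquad s=1\ \text{ if }k>0,\qquad a=r/s-1\ge0.$$

Write $F^*=\min F$, and call $z$ *$\varepsilon$-optimal* if $F(z)\le F^*+\varepsilon$.

THEOREM 3. *Let $\eta>0$, $0<\varepsilon<1$ and $N\ge1$. One can choose $J$ and $K$, independently of $F$, so that the search makes at most $CN$ evaluations and has the following property. Suppose that no boundary point of $[0,1]^d$ is $\varepsilon$-optimal, and let $z^*$ be a global minimizer. Then either the search returns an $\varepsilon$-optimal point, or*

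$$\operatorname{vol}\{z:\ |z-z^*|\le C\varepsilon^{1/r},\ F(z)\le F^*+\varepsilon\}\ \ge\ c\,\varepsilon^{d/s+\eta}N^{a}.\tag{2}$$

*The constants depend only on $d,k,r,\eta$.*

*Proof.* Fix $J$ with $(2d^2+ad)/(rJ)\le\eta$. Let $K\ge3$ be the least integer for which

$$\varepsilon_0:=K^{-rJ}\le\varepsilon/C_*,$$

where $C_*\ge2C_0$ is a large constant chosen below. Then $\varepsilon_0\ge c\varepsilon$ and $K\le C\varepsilon^{-1/(rJ)}$. Put $G=F-F^*\ge0$.

*The branch containing $z^*$.* Disregard the budget for the moment. If a node of level $j$ has $z^*\in S$, then $\mu\ge F^*-C_0h_j$ and $P(z^*)\le F^*+C_0h_j$. Thus $z^*\in Z$, and there is a branch down to level $J$ all of whose sets contain $z^*$.

For $1\le j<J$, denote by $Z_j$ the set formed in step (3) along this branch. Let $p_j$ be the label chosen there, and put $T_j=Z_j^{p_j}$. Also put $p_0=d$ and $T_0=[0,1]^d$. Then

$$z^*\in T_j\subset Z_j\subset T_{j-1}\qquad(1\le j<J).$$

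If the last node is processed, step (2) finds a point with $G\le2C_0\varepsilon_0\le\varepsilon$. We may therefore assume that

$$K^{p_0+\dots+p_{J-1}}>N.\tag{3}$$

*Near-optimal patches.* On $Z_j$ we have

$$F=\mu+h_j\max_i(q_i+R_i).$$

Indeed, $P\ge\mu$ and $|R_i|\le C_0$, so the truncation in $q_i$ does not change the maximum.

Let $z\in T_j$ with $j\ge1$ and $p_j\ge1$. Take $\gamma$ from Lemma 1(b), written in the original coordinates. We claim that

$$G(\gamma(w))\le2G(z)+Ch_j|w|^s.\tag{4}$$

For $s=1$ this holds because $G\circ\gamma$ is $Ch_j$-Lipschitz. For $s=2$ the maximum has only one term, so the second derivatives of $G\circ\gamma$ are bounded by $Ch_j$. Hence

$$G(\gamma(w))+G(\gamma(-w))\le2G(z)+Ch_j|w|^2,$$

and (4) follows from $G\ge0$.

Restrict $\gamma$ to $|w|\le(\varepsilon_0/h_j)^{1/s}$, and put

$$\rho_j=t_j(\varepsilon_0/h_j)^{1/s}=\varepsilon_0^{1/s}K^{aj}.$$

Note that $\rho_0\le\rho_1\le\dots\le\rho_J=\varepsilon_0^{1/r}$. After rescaling the parameter we obtain the following statement.

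$(*)$ If $p_j\ge1$, $z\in T_j$ and $G(z)\le A\varepsilon_0$, there is a map $\Gamma$ on the unit ball of $\mathbb R^{p_j}$ with $\Gamma(0)=z$, $G\circ\Gamma\le(2A+C)\varepsilon_0$ and
$$cK^{-2}\rho_j|w-w'|\le|\Gamma(w)-\Gamma(w')|\le C\rho_j|w-w'|.$$
Its image lies in $T_i$ for every $i<j$.

Statement $(*)$ also holds for $j=0$, with $\Gamma(w)=z+\rho_0w$, provided that $C_*\ge2A+C$. To see this, note that the argument for (4) gives $G(z+v)\le2G(z)+C|v|^s$ on every ball about $z$ contained in the cube. If $z$ were within $\rho_0$ of the boundary, the largest such ball would contain an $\varepsilon$-optimal boundary point. This is excluded by hypothesis.

*Combining the patches.* Let $j_1$ be the last index with $p_j=d$. Given $j_{l-1}$, let $j_l$ be the last index at which $p_j$ attains its maximum over $j>j_{l-1}$. Stop when no positive label remains. This gives $j_1<\dots<j_L$, with labels $d_l=p_{j_l}$ satisfying $d=d_1>\dots>d_L\ge1$.

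We prove the following by induction on $l$. If $z\in T_{j_l}$ and $G(z)\le A\varepsilon_0$, then the set $\{G\le C_A\varepsilon_0\}$ has volume at least $V_l$ within distance $C\rho_{j_l}$ of $z$, where

$$V_1=c(K^{-2}\rho_{j_1})^d,\qquad V_l=c\Big(\frac{K^{-2}\rho_{j_l}}{\rho_{j_{l-1}}}\Big)^{d_l}V_{l-1}.$$

For $l=1$, the image of $\Gamma$ itself has this volume.

For $l>1$, recall that for every $\sigma>0$ the unit ball of $\mathbb R^{d_l}$ contains a $\sigma$-separated set of at least $\sigma^{-d_l}$ points. Take $\sigma$ to be a large constant times $K^2\rho_{j_{l-1}}/\rho_{j_l}$, and apply $\Gamma$ to such a set. By $(*)$, the image points lie in $T_{j_{l-1}}$ and satisfy $G\le(2A+C)\varepsilon_0$. The balls of radius $C\rho_{j_{l-1}}$ about them are disjoint. Applying the induction hypothesis in each ball proves the claim.

We use the claim with $l=L$, $z=z^*$ and $A=0$. The induction has at most $d$ stages, and the constants in $(*)$ do not depend on $K$ or $C_*$. We may therefore choose $C_*$ larger than all the constants $2A+C$ that occur. The set in (2) then has volume at least $V_L$.

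Finally, $p_j\le d_l$ for $j_{l-1}<j\le j_l$, and $p_j=0$ for $j>j_L$. Thus

$$\sum_{j<J}p_j\le d+dj_1+\sum_{l\ge2}d_l(j_l-j_{l-1}).$$

Together with (3), this gives

$$V_L\ge cK^{-2d^2}\varepsilon_0^{d/s}K^{a\left(dj_1+\sum_{l\ge2}d_l(j_l-j_{l-1})\right)}\ge cK^{-2d^2-ad}\varepsilon_0^{d/s}N^a.$$

Inequality (2) follows from the choice of $J$. ∎

We also need the net theorem of Haussler and Welzl [7]; see [12, Chapter 10]. Semialgebraic subsets of a unit cube with complexity at most $D$ form a family of finite VC dimension. Consequently, for $0<\alpha\le1$ there is a fixed set of at most $C\alpha^{-1}\log(2/\alpha)$ points that meets every such subset of volume at least $\alpha$. We call it an *$\alpha$-net*.

*Proof of the upper bounds in Theorems 1 and 2.* Let $d=m+n$. We first minimize $F=F_t$ for a fixed $t$.

Put $b=\varepsilon^{1/r}$. In the setting of Theorem 2(b), with $0<\kappa\le1$, use instead $b=\min\{\varepsilon^{1/r},(\varepsilon/\kappa)^{1/2}\}$. In both cases $b\ge\varepsilon^{1/s}$. Set

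$$N=\varepsilon^{-d/r}b^{sn/r}\ge1,\qquad\alpha=c\,\varepsilon^\eta/N.\tag{5}$$

The algorithm has three steps.

(1) Evaluate $F$ at the vertices of $X\times Y$. Run the search of Theorem 3 with budget $N$ on every face of positive dimension, including the cube itself.

(2) On every face of $Y$, make a primal call at each point of an $\alpha$-net, and evaluate $F$ at the resulting point.

(3) Return the best point found.

This takes at most $C\varepsilon^{-\eta}N\log(2/\varepsilon)$ calls. We show that the result is $C\varepsilon$-optimal.

Among the faces $\Phi$ of $X\times Y$ with

$$F_\Phi:=\min_\Phi F\le F^*+(d-\dim\Phi)\varepsilon,$$

choose one of least dimension. If it is a vertex, we are done. Otherwise $F>F_\Phi+\varepsilon$ on its relative boundary, so Theorem 3 applies on $\Phi$. If the search on $\Phi$ succeeds, we are again done.

In the remaining case, write $\Phi=\Phi_X\times\Phi_Y$, with factors of dimensions $n'$ and $m'$. Let $z^*$ minimize $F$ on $\Phi$, and let $E\subset\Phi$ be the set in (2).

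Each section of $E$ with $y$ fixed has diameter at most $Cb$. For $b=\varepsilon^{1/r}$ this follows from the definition of $E$. In the strongly convex case, two points $x,x'$ of a section also satisfy $\kappa|x-x'|^2/8\le\varepsilon$, because $F\ge F_\Phi$ at their midpoint.

By Fubini's theorem, the projection of $E$ on $\Phi_Y$ has volume at least

$$c\,\varepsilon^{\eta}\varepsilon^{m'/s}(\varepsilon^{1/s}/b)^{n'}N^a\ \ge\ c\,\varepsilon^\eta\varepsilon^{d/s}b^{-n}N^a\ =\ c\,\varepsilon^\eta N^{a-r/s}\ =\ \alpha.$$

Let $\widehat F$ be obtained from $F$ by replacing each term of the maximum by its Taylor polynomial of degree $r-1$ at $z^*$. Then $|F-\widehat F|\le C'\varepsilon$ within distance $C\varepsilon^{1/r}$ of $z^*$. Hence $E$ is contained in

$$\widehat E=\{z\in\Phi:\ |z-z^*|\le C\varepsilon^{1/r},\ \widehat F(z)\le F_\Phi+(C'+1)\varepsilon\}.$$

The projection of $\widehat E$ on $\Phi_Y$ has volume at least $\alpha$, and its complexity is bounded in terms of $d,k,r$. It therefore contains a point of the net. The primal call there gives a point with $F\le F_\Phi+(2C'+1)\varepsilon$.

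The result is thus $C\varepsilon$-optimal in every case. Replacing $\varepsilon$ by $\varepsilon/C$ makes it $\varepsilon$-optimal.

For $k=0$, (5) gives

$$N=\varepsilon^{-m/r}\max\{\kappa,\varepsilon^{1-2/r}\}^{-n/r},$$

where we put $\kappa=0$ if no strong convexity is assumed. The primal problems need only be solved to accuracy $\varepsilon$. If $f$ is convex in $x$, each can be solved in this way with $O(\log(2/\varepsilon))$ function values [14]. Since $\eta$ is arbitrary, the upper bounds of Theorem 2 follow.

For $k>0$, (5) gives $N=\varepsilon^{-(m+n)/r+n/r^2}$. Alternatively, since $F_t$ is Lipschitz, it can be minimized to accuracy $\varepsilon$ by $C\varepsilon^{-m}$ primal calls on a grid. We use the cheaper method inside a bisection on $t\in[-1,1]$.

For each $t$, compute an $\varepsilon/2$-optimal point $z_t$ of $F_t$, and accept $t$ if $F_t(z_t)\le\varepsilon/2$. Every $t\ge f^*$ is accepted. Bisection therefore maintains an accepted upper endpoint and a lower endpoint that is at most $f^*$. After $O(\log(2/\varepsilon))$ steps it gives an accepted $t\le f^*+\varepsilon/2$, and $z_t$ is an $\varepsilon$-solution. The same grid bound applies when $k=0$, so the upper bound of Theorem 1 holds for every $k$. ∎

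## 4. Lower Bounds for (P)

LEMMA 2. *Consider $L$ instances, no two of which have a common $\varepsilon$-solution. Suppose that every possible call has a default answer that is valid for all but at most one of them. Then any randomized algorithm that succeeds with probability at least $2/3$ on each instance needs at least $2L/3-1$ calls in the worst case.*

*Proof.* Let the oracle give the default answer whenever it is valid. Suppose that at most $T$ calls are made, and fix the random choices. The run that receives only default answers is the true run for all but at most $T$ instances. Its output solves at most one instance. So at most $T+1$ instances are solved, and averaging over the random choices gives $T+1\ge2L/3$. ∎

Fix a smooth function $\varphi:\mathbb R^{m+n}\to[0,1]$ with $\varphi(0)=1$ and compact support in $(-\frac12,\frac12)^{m+n}$. For $\delta>0$ and a point $\zeta$, write

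$$\varphi_\zeta(z)=\varphi((z-\zeta)/\delta),$$

and let $B_\zeta$ be the open cube of side $\delta$ centred at $\zeta$.

*Proof of the lower bound in Theorem 1.* We may assume $n\le mr$. Indeed, the claimed exponent equals $m$ for all $n\ge mr$, and additional $x$-variables can be left unused.

*A Whitney map.* Fix a large even integer $B$, and put $\rho=1/(2B^m)$. Starting with $X$, construct $J$ generations of cubes as follows. Divide each cube into $B^{mn}$ equal subcubes, and retain in each subcube the concentric cube of half its side. Label the retained children of each cube bijectively by the vectors $v\in\{0,\dots,B^n-1\}^m$. Cubes of generation $j$ have side $\rho^j$.

For a retained cube $Q$, let $\chi_Q$ be a scaled copy of a fixed smooth cutoff that equals 1 on $Q$ and is supported in the interior of the doubled cube $2Q$. Define

$$\Xi(x)=\sum_{j=1}^JB^{-nj}\sum_{Q\text{ of generation }j}v(Q)\chi_Q(x),$$

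and put

$$\delta=\rho^J,\qquad\omega=B^{-nJ},\qquad A=\delta^r/\omega\le1,\qquad M=\lfloor A^{-1/r}\rfloor.$$

The map $\Xi$ is constant on each of the $\omega^{-m}$ cubes of generation $J$. Its values on these cubes are distinct points of $\omega\mathbb Z^m\cap[0,1)^m$.

The sets $\operatorname{int}(2Q)\setminus Q$ are pairwise disjoint. Hence at any point at most one cutoff has a nonzero derivative. If that cutoff has generation $j$, then for $1\le i\le r$

$$|D^i\Xi|\le CB^{-nj}\rho^{-ij}\le C(B^{-nj}\rho^{-rj})^{i/r}\le CA^{-i/r}.\tag{6}$$

The last step uses $B^{-n}\rho^{-r}\ge1$. Here and below, constants may depend on $B$ but not on $J$.

*The instances.* Put

$$u_l(x,y)=Ax_1\sin\pi\big(My_l-\Xi_l(x)\big)\quad(1\le l\le m),\qquad u_{m+1}=-\sum_{l\le m}u_l.$$

By (6) and $M\le A^{-1/r}$, all derivatives of these functions of order at most $r$ are bounded by $C$. Since the $m+1$ functions sum to zero,

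$$U:=\max_{l\le m+1}u_l\ \ge\ \frac1m\max_{l\le m}|u_l|\ \ge\ 0.$$

Take a cube $Q$ of generation $J$ contained in $\{x_1\ge1/2\}$, with centre $x_Q$, and a vector $e\in\{0,\dots,M-1\}^m$. They determine the point

$$\zeta=(x_Q,y_\zeta),\qquad y_\zeta=(\Xi(x_Q)+e)/M.$$

There are $L=\frac12\omega^{-m}M^m$ such points, and $U$ vanishes at each of them. The cubes $B_\zeta$ are disjoint, because $1/M\ge\delta$.

Let $\sigma=\delta^r/(2m)$. The instance indexed by $\zeta$ is

$$f=0,\qquad g_l=c_1(u_l+\sigma-\sigma\varphi_\zeta)\quad(1\le l\le m+1).$$

The constant $c_1>0$ is chosen to meet the derivative bounds, and constraints are repeated if $k>m+1$. The point $\zeta$ is feasible. Outside $B_\zeta$ we have $\max_lg_l\ge c_1\sigma$. Thus for $\varepsilon<c_1\sigma$ every $\varepsilon$-solution lies in $B_\zeta$.

*The default answers.* An evaluation is answered with the term $\varphi_\zeta$ omitted. This is valid unless the point lies in $B_\zeta$.

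A primal call is answered by $x=0$. To check this answer, consider the sets

$$Y_\zeta=\{y:\ M|y-y_\zeta|_\infty<\omega/2\}.$$

They are disjoint, because the points $My_\zeta$ are distinct elements of $\omega\mathbb Z^m$.

Let $y\notin Y_\zeta$ and $(x,y)\in B_\zeta$. Then $\Xi(x)=\Xi(x_Q)$, $x_1\ge1/2$, and

$$\omega/2\le M|y-y_\zeta|_\infty\le1/2.$$

It follows that $|u_l(x,y)|\ge A\omega/2$ for some $l\le m$, and so $U(x,y)\ge\sigma$. Therefore, whenever $y\notin Y_\zeta$, we have $\max_lg_l(x,y)\ge c_1\sigma$ for all $x\in X$, with equality at $x=0$. The default answer is then valid for every $t$.

*The count.* Choose the largest $J$ with $c_1\sigma>\varepsilon$, so that $\delta^r$ is comparable with $\varepsilon$. We have $\omega=\delta^\nu$, where $\nu=n\log B/\log(2B^m)$. Hence

$$L\ge c\,\delta^{-m}\omega^{-m(1-1/r)}\ge c\,\varepsilon^{-(m+m\nu(1-1/r))/r}.$$

As $B\to\infty$ we have $m\nu\to n$, so this exponent tends to $(m+n)/r-n/r^2$. Lemma 2 completes the proof. ∎

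*Proof of the lower bounds in Theorem 2.* It suffices to prove (b), since $\kappa=0$ gives (a). Put

$$\delta=(C_1\varepsilon)^{1/r},\qquad\lambda=C_2\max\{\kappa,\varepsilon^{1-2/r}\},\qquad M=\lfloor\lambda^{-1/r}\rfloor,$$

with constants $C_2\ge C_1$ chosen below. For small $\kappa$ and $\varepsilon$ we have $\lambda\le1$ and $\delta\le1/M$. Since $n\le m$, we may define

$$f_0(x,y)=c_1\lambda\sum_{j=1}^n\big(x_j-\sin^2\pi My_j\big)^2.$$

As $\lambda M^r\le1$, a small constant $c_1$ makes all derivatives of $f_0$ of order at most $r$ bounded by $1/2$.

Consider the points $\zeta=(x,y)$ obtained by the following choices:

- $x\in\delta\mathbb Z^n\cap X$;
- $y_j=(e_j+\pi^{-1}\arcsin\sqrt{x_j})/M$ with $e_j\in\{0,\dots,M-1\}$, for $j\le n$;
- $y_j\in\delta\mathbb Z\cap[0,1]$, for $n<j\le m$.

These points are zeros of $f_0$, and their cubes $B_\zeta$ are disjoint. Their number is

$$L\ge\delta^{-m}M^n\ge c\,\varepsilon^{-m/r}\max\{\kappa,\varepsilon^{1-2/r}\}^{-n/r}.$$

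The instances are $f_\zeta=f_0-2\varepsilon\varphi_\zeta$. For large $C_1$, all derivatives of $2\varepsilon\varphi_\zeta$ of order at most $r$ are bounded by $1/2$. For large $C_2$,

$$\nabla^2_{xx}f_\zeta\succeq\big(2c_1\lambda-C\varepsilon^{1-2/r}\big)I\succeq\kappa I.$$

Thus each $f_\zeta$ belongs to the class. We have $f_\zeta(\zeta)=-2\varepsilon$ and $f_\zeta\ge0$ outside $B_\zeta$, so its $\varepsilon$-solutions lie in $B_\zeta$.

By default, evaluations are answered from $f_0$, which is valid outside $B_\zeta$. A primal call at $y$ is answered by $x(y)=(\sin^2\pi My_j)_{j\le n}$. Unless $(x(y),y)\in B_\zeta$, this is a stationary point of the convex function $f_\zeta(\cdot,y)$, and hence a global minimizer. Lemma 2 now gives the lower bound. ∎

## References

1. Basu, A., Jiang, H., Kerger, P. and Molinaro, M. (2023) Information complexity of mixed-integer convex optimization, arXiv:2308.11153.
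2. Basu, S., Pollack, R. and Roy, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer.
3. Binyamini, G. and Novikov, D. (2019) Complex cellular structures, *Annals of Mathematics*, **190**, 145–248.
4. Floudas, C. A. and Visweswaran, V. (1993) A primal-relaxed dual global optimization approach, *Journal of Optimization Theory and Applications*, **78**, 187–225.
5. Geoffrion, A. M. (1972) Generalized Benders decomposition, *Journal of Optimization Theory and Applications*, **10**, 237–260.
6. Gromov, M. (1987) Entropy, homology and semialgebraic geometry, *Astérisque*, **145–146**, 225–240.
7. Haussler, D. and Welzl, E. (1987) ε-nets and simplex range queries, *Discrete and Computational Geometry*, **2**, 127–151.
8. Kiselman, C. O. (1992) Regularity classes for operations in convexity theory, *Kodai Mathematical Journal*, **15**, 354–374.
9. Kiselman, C. O. (1986) How smooth is the shadow of a smooth convex body?, *Journal of the London Mathematical Society*, **33**, 101–109. See also [8].
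10. Liu, W. B. and Floudas, C. A. (1993) A remark on the GOP algorithm for global optimization, *Journal of Global Optimization*, **3**, 519–521.
11. Liu, W. B. and Floudas, C. A. (1995) Convergence of the (GOP) algorithm for a large class of smooth optimization problems, *Journal of Global Optimization*, **6**, 207–211.
12. Matoušek, J. (2002) *Lectures on Discrete Geometry*, Springer.
13. Nemirovski, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley.
14. Protasov, V. Yu. (1996) Algorithms for approximate calculation of the minimum of a convex function from its values, *Mathematical Notes*, **59**, 69–74.
15. Wang, Y., Balakrishnan, S. and Singh, A. (2018) Optimization of smooth functions with noisy observations: local minimax rates, arXiv:1803.08586.
16. Whitney, H. (1935) A function not constant on a connected set of critical points, *Duke Mathematical Journal*, **1**, 514–517.
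17. Yomdin, Y. (1987) Volume growth and entropy, *Israel Journal of Mathematics*, **57**, 285–300.
18. Yomdin, Y. and Comte, G. (2004) *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics **1834**, Springer.
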